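# On the Admissible Set of an Elliptic Control Problem with a Negative Lavrentiev Parameter

Claude

*Autonomous unpublished manuscript*

**Summary.** A semilinear elliptic control problem with the mixed constraints $y_a\le\lambda u+y\le y_b$ is studied globally. For $\lambda>0$, its admissible set is homeomorphic to a box. We prove that the number of its connected components, and the number of non-global local solutions, tend to infinity as $\lambda\uparrow0$. The nonlinearity is assumed convex with superlinear power growth, the bounds are strictly separated by a constant, and the domain is a $C^2$ domain or a box in dimension two or three. For an exponential nonlinearity on a square, both numbers are at least $c\log^5(1/|\lambda|)$.

**Key words:** Semilinear elliptic equation, mixed control-state constraints, Lavrentiev regularization, local solutions, spikes, symmetrization

**AMS subject classifications.** 49J20, 49K20, 35B25, 35J61

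## 1 Introduction

Our subject is the admissible set $U_{ad}\subset L^2(\Omega)$ of the problem

$$
(\mathrm P)\quad\left\{\begin{array}{ll}
\text{minimize}\ \ J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\kappa2\|u\|_{L^2(\Omega)}^2&\\[2pt]
\text{subject to}\ \ -\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+\beta y=0\ \text{ on }\Gamma&(1)\\[2pt]
\text{and}\ \ y_a\le\lambda u+y\le y_b\ \text{ a.e. in }\Omega,&(2)
\end{array}\right.
$$

where $y_d\in L^2(\Omega)$, $\kappa>0$, $\lambda\ne0$ and $\beta\in\{0,1\}$. The following assumptions are in force throughout.

**(A1)** $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a rectangular box or a bounded domain with $C^2$-boundary $\Gamma$.

**(A2)** $d\in C^2(\mathbb R)$ is nondecreasing and convex, with $d'\ge1$ if $\beta=0$. There are $p>1$ and $y_0>0$ such that $y\,d'(y)\ge p\,d(y)>0$ for $y\ge y_0$.

**(A3)** $y_a,y_b\in L^\infty(\Omega)$ and $\operatorname{ess\,sup}y_a<\operatorname{ess\,inf}y_b$.

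Meyer and Tröltzsch [16] take $v=\lambda u+y$ as a new control. They allow both signs of $\lambda$ and show that, under a non-resonance condition, $U_{ad}$ looks like a box near a given solution. We ask what remains of this picture globally. *Is $U_{ad}$ at least connected?*

The answer is yes if $\lambda>0$, and for both signs if $d$ is affine. Under (A1)–(A3), it is no for all small negative $\lambda$. To quantify this, put $v_-:=\operatorname{ess\,inf}y_a$ and $v_+:=\operatorname{ess\,sup}y_b$. Let $Y=Y(\lambda)$ be the largest root of $Y+\lambda d(Y)=v_-$, so that $Y\to\infty$ as $\lambda\uparrow0$, and define

$$K_\lambda:=\Big\lfloor c_*\min\Big\{\frac{Y}{v_+-v_-},\,|\lambda|^{-1/5}\Big\}\Big\rfloor. \tag{3}$$

Here $c_*>0$ will depend only on $N$ and $p$. Theorem 3 provides, for small $\lambda<0$, at least $K_\lambda$ components of $U_{ad}$ and as many non-global local solutions of (P). For $p>3$, it provides at least $K_\lambda^{n_\Omega}/n_\Omega!$ of each, where $n_\Omega$ is $2$ for a disc, $5$ for a square and $19$ for a cube.

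The mechanism is a conservation law. There are admissible states that stay near the height $Y$ except in narrow downward spikes. We show that, as long as there are at most $K_\lambda$ spikes, no admissible path can create one, destroy one, or move one onto or off the boundary.

Regularization errors are estimated for both signs of $\lambda$ by Cherednichenko and Rösch [6], and the merits of the two signs are compared in [15]. For semilinear equations we refer to [14]. These works concern convex problems or the vicinity of a given solution. Non-uniqueness for suitably chosen $y_d$ is due to Pighin [17] and to Christof and Hafemeyer [7]. Our local solutions are caused by the constraints and exist for every $y_d$ and $\kappa$.

For a *fixed* right-hand side, equations of the kind that arise here are known to have many spike solutions, see Dancer and Yan [10] or Gui and Wei [13]. This does not decide our question, since $v$ ranges over a set with interior points in $L^\infty(\Omega)$, and different solutions can be joined by varying $v$. We have to control all approximate solutions along such a path. Quantitative symmetry results such as [8, 9] measure the distance to a single radial function, whereas we need an estimate that is linear in the number of spikes. We obtain it from an infinitesimal form of continuous Steiner symmetrization. The underlying ideas are Brock's local symmetry [3] and the pairing of intervals used by Carrillo, Hittmeir, Volzone and Yao [4]. No nondegeneracy of the spikes is needed. This matters for exponential $d$, where the limit problem has a free boundary.

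## 2 Standard results and scaling

The solution operator $G:L^2(\Omega)\to H^1(\Omega)\cap C(\bar\Omega)$ of (1) is well defined and maps weakly convergent sequences to uniformly convergent ones, cf. [5]. Admissible controls are bounded. Their states therefore belong to $W^{2,4}(\Omega)\subset C^1(\bar\Omega)$, by [12] or, for a box, by reflection. The case of positive $\lambda$ is well known.

**Theorem 1.** *If $\lambda>0$, then $\lambda I+G$ maps $U_{ad}$ homeomorphically onto $\{v\in L^2(\Omega)\mid y_a\le v\le y_b\}$. All admissible states satisfy $|y|\le\max\{|v_-|,|v_+|\}+\lambda|d(0)|$.*

Proof: The relation $\lambda u+y=v$ is equivalent to $-\Delta y+d(y)+y/\lambda=v/\lambda$. This equation is strongly monotone, so $y$ and $u=(v-y)/\lambda$ depend continuously on $v$. The bound follows by comparison with constants. □

From now on, $\lambda=-\delta^2$ with $\delta>0$. The letters $C,c$ denote positive constants depending only on $N$ and $p$, while $C_\Omega$ may also depend on $\Omega$. All estimates hold for $\delta$ below a threshold that depends on the data. The symbol $o(1)$ refers to $\delta\to0$ and is uniform over the controls under consideration.

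On $\Omega_\delta:=\Omega/\delta$, with boundary $\Gamma_\delta$, we introduce the *scaled state* $w(x):=y(\delta x)/Y$. It solves

$$\Delta w=g(w)-w+e\ \text{ in }\Omega_\delta,\qquad\partial_\nu w+\beta\delta w=0\ \text{ on }\Gamma_\delta, \tag{4}$$

where $g(t):=(\delta^2d(Yt)+v_-)/Y$ and $e(x):=(v(\delta x)-v_-)/Y$. For admissible controls,

$$0\le e\le\eta:=\max\{(v_+-v_-)/Y,\ \delta^{2/5}\}=o(1),$$

and (3) reads $K_\lambda=\lfloor c_*/\eta\rfloor$.

The function $g$ is convex and nondecreasing, with $g(1)=1$ and $g(t)>t$ for $t>1$. Testing (4) with $(w-1)_+$ shows that $w\le1$. Moreover, $g(t)=(1-v_-/Y)\,d(Yt)/d(Y)+v_-/Y$. Since $d$ is convex and $d(y)/y^p$ is nondecreasing for $y\ge y_0$, we obtain $Y=O(\delta^{-2/(p-1)})$ and

$$-o(1)\le g(t)\le t_+^p+o(1)\quad\text{uniformly on bounded subsets of }(-\infty,1]. \tag{5}$$

Along subsequences, $g$ thus converges locally uniformly on $(-\infty,1)$ to an element of

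$$\mathcal G:=\{g_0:(-\infty,1)\to\mathbb R\mid g_0\text{ convex},\ 0\le g_0(t)\le t_+^p\}.$$

The *walls* of $\Omega$ are the components of $\Gamma$ in the $C^2$ case and the closed faces in the case of a box. The *type* of a point of $\bar\Omega$ is the set of walls containing it. All points of one type form a *stratum*, and $n_\Omega$ is the number of strata of positive dimension. The same terms are used for $\Omega_\delta$.

Take a smooth $\vartheta\ge0$ with $\vartheta'(0)=-1$ and $\vartheta=0$ on $[1,\infty)$. Let $\omega$ be the sum of $\vartheta(\operatorname{dist}(\cdot,\Sigma))$ over all walls $\Sigma$ of $\Omega_\delta$. Then $\partial_\nu\omega=1$ and $\|\omega\|_{C^2}\le C$. In particular, $\exp(\beta\delta\omega)\,w$ satisfies a homogeneous Neumann condition.

## 3 Profiles and markings

Let $Z$ be the radial solution of $\Delta Z+Z=0$ with $Z(0)=1$, and let $j$ be its first zero. For $g_0\in\mathcal G$, a *profile* is a nondecreasing $C^1$-function $W:[0,\infty)\to(-\infty,1]$ with $W(0)<0$ and $W'(0)=0$ that solves

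$$W''+\tfrac{N-1}{r}W'=g_0(W)-W \tag{6}$$

on the set $\{W<1\}=[0,R)$, where $R\le\infty$. The energy $\frac12W'^2+\int_0^W(t-g_0(t))\,dt$ is nonincreasing along solutions of (6).

**Lemma 1.** *There are constants $0<a<M$, $j<r_0<r_1$ and $0<\tau<1/2$, depending only on $N$ and $p$, such that the second Dirichlet eigenvalue of $-\Delta$ on $B_{r_0}$ exceeds $1$ and every profile satisfies*

$$-M/2\le W(0)\le-2a,\qquad W(r_0)\ge2\tau,\qquad R>r_1.$$

Proof: We have $W=W(0)Z$ on $[0,j]$. If $\sup W<1$, the right side of (6) is eventually below a negative constant, which forces $W'\to-\infty$. Hence $W\to1$ as $r\to R$, and the energy gives

$$W(0)^2\ge W'(j)^2\ge 1-\tfrac2{p+1}=:4a^2.$$

Choose $M>1$ so large that, for radial functions $V$ and $r\le j+1$,

$$V'(j)\ge\tfrac M2|Z'(j)|,\quad|\Delta V|\le2\text{ on }[j,r]\quad\Longrightarrow\quad V'\ge2\text{ on }[j,r]. \tag{7}$$

If $W(0)<-M/2$, then $W$ would reach $1$ with positive slope, which is impossible. Consequently $|W'|+|W''|\le C$ on $[j,R)$, and this yields $r_1$. We take $r_0\in(j,r_1)$ so close to $j$ that $W'\ge a$ on $[j,r_0]$, that $\tau:=a(r_0-j)/2<1/2$, and that the eigenvalue condition holds. The latter is possible because the first eigenvalue of $B_j$ is simple and equals $1$. □

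**Definition 1.** *A finite nonempty set $X\subset\bar\Omega_\delta$ is a marking of $w\in C(\bar\Omega_\delta)$ if*

*(M1) its points have mutual distances at least $2r_1$, and each has distance at least $r_1$ from every wall not containing it;*

*(M2) $w\ge-M$ everywhere, $w\le-a$ on $X$, and $w\ge\tau$ where $\operatorname{dist}(\cdot,X)>r_0$.*

*It is strict if $w>-M$ everywhere, $w<-a$ on $X$, and $w>\tau$ where $\operatorname{dist}(\cdot,X)\ge r_0$. Its count is the vector $k$ that lists the number of points of $X$ in each stratum.*

**Lemma 2.** *All markings of $w$ have the same count. The functions having a marking of count $k$ form a closed subset of $C(\bar\Omega_\delta)$. Those having a strict one form an open subset.*

Proof: Let $X,X'$ be markings of $w$. By (M2), each point of one lies within distance $r_0$ of a point of the other. By (M1) and $r_0<r_1$, this defines a bijection that preserves types. Closedness follows by passing to convergent subsequences of the marked points, whose types are preserved in the limit by (M1). A strict marking remains strict under small uniform perturbations of $w$. □

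If an admissible $w$ has a marking, then $|\Delta w|\le C$. Local elliptic estimates give

$$\|w\|_{W^{2,4}(B_1(\xi)\cap\Omega_\delta)}+\|w\|_{C^{1,1/4}(B_1(\xi)\cap\Omega_\delta)}\le C\qquad\text{for all }\xi\in\bar\Omega_\delta. \tag{8}$$

## 4 Conservation of the number of spikes

Our goal is to show that every marking of an admissible state with at most $K_\lambda$ points can be replaced by a strict one. The main tool bounds the asymmetry of level sets by the residual of the equation.

Write $x=(x_1,x')$. Let $\gamma^n_h$ be the heat kernel of $\mathbb R^n$ at time $h$, and let $E(r):=\int_0^r\gamma_1^1$. For $A,B\in\mathbb R^N$, define

$$\mathcal D(A,B):=\frac14\int_{\mathbb R^N}\big((A+B)\cdot\theta\big)\big(E(A\cdot\theta)+E(B\cdot\theta)\big)\,\gamma_1^{N-1}(\theta')\,d\theta,$$

where $\theta=(\theta',\theta_N)$. Since $E$ is odd and strictly increasing, the integrand is nonnegative. Thus $\mathcal D$ is lower semicontinuous with values in $[0,\infty]$, and it vanishes only if $A+B=0$.

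**Lemma 3.** *Let $\zeta\ge0$ be Lipschitz with compact support in $\mathbb R^N$, and let $\Delta\zeta=H(\zeta)+b+\mu$. Here $H$ is continuous with $H(0)=0$, $b\in L^1(\mathbb R^N)$, and $\mu$ is a finite signed measure. Let $P\subset\mathbb R^{N-1}\times(0,\infty)$ be open, and let $\alpha_\pm\in C^1(P)$ be such that, for each $(x',t)\in P$, the interval $(\alpha_-,\alpha_+)$ is a component of $\{x_1\mid\zeta(x_1,x')>t\}$. Then*

$$\int_P\tanh'\Big(\frac{\alpha_-+\alpha_+}2\Big)\,\mathcal D(\nabla\alpha_-,\nabla\alpha_+)\le\int|b|\,|\nabla\zeta|\,dx+\|\nabla\zeta\|_\infty\|\mu\|. \tag{9}$$

Proof: For $o=(x',t)$ with $t>0$, let $\mathcal I(o)$ be the family of components $I=(I_-,I_+)$ of $\{\zeta(\cdot,x')>t\}$. Let $m_I$ be the midpoint of $I$. By the one-dimensional area formula, the level set $\{\zeta(\cdot,x')=t\}$ is finite for almost every $o$, with $\partial_1\zeta\ne0$ at each of its points. By the same formula,

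$$\int\psi f\,dx=\int\sum_{I\in\mathcal I(o)}\tanh(m_I)\big(f(I_-,x')-f(I_+,x')\big)\,do\qquad(f\text{ continuous})$$

defines a function $\psi$ with $|\psi|\le|\nabla\zeta|$. Clearly $\int\psi\zeta=\int\psi H(\zeta)=0$. Since $\gamma_h^N*\zeta-\zeta=\int_0^h\gamma^N_s*\Delta\zeta\,ds$, the quantity $T_h:=h^{-1}\int\psi\,(\gamma_h^N*\zeta)$ has upper limit at most the right side of (9) as $h\downarrow0$.

For a lower bound, we decompose $\zeta$ into its superlevel sets and put

$$Q_h(I,\tilde I):=(\gamma_h^1*1_{\tilde I})(I_-)-(\gamma_h^1*1_{\tilde I})(I_+)=-\int_I\int_{\tilde I}(\gamma^1_h)'(s-\tilde s)\,d\tilde s\,ds.$$

This expression is antisymmetric in $I,\tilde I$. It has the sign of $m_I-m_{\tilde I}$, because $\gamma^1_h*1_{\tilde I}$ is symmetric and decreasing about $m_{\tilde I}$. Interchanging $I$ and $\tilde I$ gives

$$T_h=\frac1{2h}\iint\sum_{I\in\mathcal I(o)}\sum_{\tilde I\in\mathcal I(\tilde o)}(\tanh m_I-\tanh m_{\tilde I})\,Q_h(I,\tilde I)\,\gamma_h^{N-1}(x'-\tilde x')\,do\,d\tilde o.$$

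The interchange is justified by $\int|\nabla\zeta|\,(\gamma^N_h*\zeta)<\infty$.

All terms are nonnegative. We keep only those in which $o,\tilde o\in P$ and both intervals are given by $\alpha_\pm$, and we substitute $\tilde o=o+\sqrt h\,\theta$. Then $\gamma_h^{N-1}\,d\tilde o=\sqrt h\,\gamma_1^{N-1}(\theta')\,d\theta$ and, as $h\downarrow0$,

$$\frac{\tanh m_I-\tanh m_{\tilde I}}{\sqrt h}\to-\frac{\tanh'(m_I)}2(\nabla\alpha_-+\nabla\alpha_+)\cdot\theta,\qquad Q_h\to-E(\nabla\alpha_-\cdot\theta)-E(\nabla\alpha_+\cdot\theta).$$

By Fatou's lemma, $\liminf T_h$ is at least the left side of (9). □

The residual $e$ is spread over all of $\Omega_\delta$. The next lemma cuts it off at a cost proportional to the number of spikes.

**Lemma 4.** *Let $w$ be an admissible scaled state with a marking $X$ of $K\le1/\eta$ points. There are $\sigma=o(1)$, $L\le C\log(1/\delta)$ and a function $\zeta\ge0$ with the following properties.*

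*(i) Where $\operatorname{dist}(\cdot,X)>L$, we have $\zeta=0$ and $1-w\le\sigma$. Moreover, $|\zeta-(1-w)|\le2\sigma$, $|\nabla\zeta|\le|\nabla w|$, $|\partial_\nu\zeta|\le C\delta$, and $\nabla\zeta=-\nabla w$ on $\{w<0\}$.*

*(ii) $\Delta\zeta=H(\zeta)+b$, where $H$ is continuous, $H(0)=0$, and*

$$\int_{\Omega_\delta}|b|\,|\nabla\zeta|\le C\eta K,\qquad\int_{\Omega_\delta}|D^2\zeta|\le CKL^N.$$

Proof: The function $z:=1-w\ge0$ solves $\Delta z=F(z)-e$, where $F(z):=1-z-g(1-z)$ is concave and $F(0)=0$. By (5), $F(1-\tau)\ge c_0:=(\tau-\tau^p)/2$. Hence $F(z)\ge c_0z$ on $[0,1-\tau]$.

Choose $\sigma\in(0,1/4)$ with $\sigma F(\sigma)=16\eta^2/c_0$. Then $c\eta^2\le\sigma\le4\eta/c_0$ and $F(\sigma)\ge4\eta$. In particular, $\delta=o(\sigma)$. By concavity, $F\ge2\eta$ on $[\sigma/2,1-\tau]$, and therefore

$$\Delta z\ge c_0z/2\quad\text{a.e. where }z\ge\sigma/2\text{ and }r:=\operatorname{dist}(\cdot,X)>r_0. \tag{10}$$

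The function $\hat z:=1-\exp(\beta\delta\omega)w$ has vanishing normal derivative. Its values, gradient and Laplacian differ from those of $z$ by at most $C\delta$.

*Decay.* Put $q:=(\hat z-2\sigma/3)_+$. By (10), $\Delta\hat z\ge c_0q/4$ where $q>0$ and $r>r_0$. Testing with $q\exp(2cr)$ for small $c$ gives

$$\int_{\Omega_\delta}(|\nabla q|^2+q^2)\exp(2cr)\le CK.$$

If $z(\xi)\ge\sigma$, then $q\ge\sigma/8$ within distance $c\sigma$ of $\xi$, by (8). Thus $\sigma^{N+2}\exp(2c\,r(\xi))\le CK$, which gives $r(\xi)\le L:=C\log(1/\delta)$. Since $\int\exp(-2cr)\le CK$, the Cauchy–Schwarz inequality also yields

$$\int_{\{z>\sigma\}}|\nabla z|\le\int|\nabla q|+C\delta KL^N\le CK. \tag{11}$$

*Gradient at low levels.* Let $\ell:=(\sigma/F(\sigma))^{1/2}\le c_0^{-1/2}$. Concavity gives $0\le F(z)\le2F(\sigma)$ for $z\le\sigma$, and $F(z)\le z/\ell^2$ for $z\ge\sigma$. Where $F(z)<0$, we have $z>1/2$ and $|F(z)|\le C$. As $\eta+\delta\le C\sigma/\ell^2$, the positive function $\hat z+\sigma$ satisfies

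$$|\Delta(\hat z+\sigma)|\le C\ell^{-2}(\hat z+\sigma).$$

On balls of radius $\ell$, we apply Harnack's inequality [11, Theorem 8.20], after reflection at the boundary, and then the local $W^{2,4}$-estimate. This gives $|\nabla\hat z|\le C(\hat z+\sigma)/\ell$. Since $\sigma/\ell=4\eta/\sqrt{c_0}$, we conclude that

$$|\nabla z|\le C\eta\quad\text{on }\{z\le2\sigma\}. \tag{12}$$

*Truncation.* Take a smooth convex $\Theta$ with $\Theta=0$ on $(-\infty,\sigma]$, $\Theta'>0$ on $(\sigma,\infty)$ and $\Theta'=1$ on $[2\sigma,\infty)$. Then $\zeta:=\Theta(z)$ satisfies (i). The equation in (ii) holds with

$$H(\Theta(z)):=\Theta'(z)F(z),\qquad b:=\Theta''(z)|\nabla z|^2-\Theta'(z)e.$$

By (10),

$$\int\Theta''(z)|\nabla z|^2=\int_{\Gamma_\delta}\Theta'(z)\,\partial_\nu z-\int\Theta'(z)\Delta z\le C\delta KL^{N-1}+CK\le CK.$$

Together with (11) and (12), this proves the first estimate in (ii). Together with (8), it proves the second. □

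Next, we remove the boundary. Let $\rho:=\delta^{-1/2}$. For $\xi\in\bar\Omega_\delta$, we define a map $\pi:B_\rho\to\bar\Omega_\delta$ with $\pi(0)=\xi$ as follows.

- If $\operatorname{dist}(\xi,\Gamma_\delta)\ge\rho$, put $\pi(x):=\xi+x$.
- Otherwise, for a box, reflect $\xi+x$ in the faces until it lies in $\bar\Omega_\delta$.
- Otherwise, for a $C^2$ domain, use Cartesian coordinates centered at a nearest boundary point. In them, $\xi=(0,\xi_N)$ and the domain is locally $\{x_N>\varphi(x_1,\dots,x_{N-1})\}$ with $\nabla\varphi(0)=0$. Put $\pi(x):=(x_1,\dots,x_{N-1},|x_N+\xi_N|+\varphi)$.

At most $N$ mutually orthogonal hyperplanes, the *mirrors*, are mapped to walls. Off the mirrors, $D\pi$ is within $C_\Omega\delta^{1/2}$ of an orthogonal matrix and $|D^2\pi|\le C_\Omega\delta$. Hence, for $f\in W^{2,4}(\Omega_\delta)$, we have $\Delta(f\circ\pi)=(\Delta f)\circ\pi+\mu_f$ with

$$|\mu_f|\le C_\Omega\delta^{1/2}\big(|D^2f|+|\nabla f|\big)\circ\pi\,dx+C_\Omega\big(|\partial_\nu f|+\delta^{1/2}|\nabla f|\big)\circ\pi\,dS, \tag{13}$$

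where $dS$ is the surface measure on the mirrors.

Let $\zeta$ be as in Lemma 4. Within $B_{\rho/2}$, the support of $\zeta\circ\pi$ is covered by $2^NK$ balls of radius $2L$. Since $K\le\delta^{-2/5}$, we have $KL=o(\rho)$. So $\zeta\circ\pi$ vanishes near some sphere $\partial B_{\rho'}$ with $\rho/4<\rho'<\rho/2$. Let $\tilde\zeta$ be its restriction to $B_{\rho'}$, extended by zero. By (13), the additional measure has mass at most $C_\Omega\delta^{1/2}KL^N=o(1)$. Consequently, in every Cartesian coordinate system,

$$\tilde\zeta\text{ satisfies (9) with a right side of at most }C\eta K+o(1). \tag{14}$$

Now consider a sequence of problems (P) with the same $N$ and $p$. Let $\delta_n$ be so small that the preceding estimates apply and all terms $o(1)$ tend to zero. Let $w_n$ be admissible scaled states with markings $X_n$ such that $\eta_n|X_n|\to0$, and let $\xi_n$ be arbitrary base points. By (5) and (8), along a subsequence:

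- $g_n\to g_0\in\mathcal G$, and each mirror converges or escapes to infinity;
- $w_n\circ\pi_n\to w_\infty$ locally uniformly in $\mathbb R^N$, and locally in $C^1$ off the limit mirrors;
- $\pi_n^{-1}(X_n)$ converges locally to a possibly empty set $X_\infty$, whose points have mutual distances at least $2r_1$.

Both $w_\infty$ and $X_\infty$ are symmetric about the limit mirrors. By (13), $\Delta w_\infty\in L^\infty(\mathbb R^N)$, so that $w_\infty\in C^1$. Furthermore, $w_\infty\le1$ and

$$\Delta w_\infty=g_0(w_\infty)-w_\infty\quad\text{in }\{w_\infty<1\}.$$

Finally, $w_\infty\le-a$ on $X_\infty$, and $w_\infty\ge\tau$ outside the disjoint balls $B_{r_0}(x)$, $x\in X_\infty$.

**Lemma 5.** *For each $x\in X_\infty$, there are a point $x^\circ$ and a profile $W$ such that*

$$\{w_\infty<0\}\cap B_{r_0}(x)=B_j(x^\circ),\qquad w_\infty=W(|\cdot-x^\circ|)\ \text{ on }B_R(x^\circ).$$

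*Different points of $X_\infty$ have centers $x^\circ$ more than $2r_1$ apart, and $w_\infty>\tau$ outside the balls $B_{r_0}(x^\circ)$.*

Proof: We write $w$ for $w_\infty$.

*(i) Nodal domains.* We have $w\Delta w\ge-w^2$ a.e., because $\Delta w=0$ a.e. on $\{w=1\}$. Hence every bounded component $D$ of $\{w\ne0\}$ satisfies $\int_D|\nabla w|^2\le\int_Dw^2$. By the eigenvalue condition in Lemma 1, $B_{r_0}(x)$ contains at most one such component. In particular, $D:=\{w<0\}\cap B_{r_0}(x)$ is connected. In $D$, the function $w$ solves $\Delta w+w=0$ and is analytic.

*(ii) Symmetry.* Take any direction as the $x_1$-axis. Choose a line in this direction that meets $D$ and is not contained in a mirror. By Sard's theorem, there is a negative level whose sublevel set on this line has a component in $D$ with the following property: both endpoints lie off the mirrors, and $\partial_1w\ne0$ there.

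The implicit function theorem gives a ball $P$ and functions $\alpha_\pm\in C^1(P)$ that describe the neighboring intervals of $\{1-w>t\}$. The functions $\tilde\zeta_n$ converge to $1-w$ locally uniformly, and in $C^1$ near the two endpoints. So they have corresponding intervals, with $\alpha_{n,\pm}\to\alpha_\pm$ in $C^1(P)$ if $P$ is small. By (14) and Fatou's lemma, $\mathcal D(\nabla\alpha_-,\nabla\alpha_+)=0$ a.e. in $P$. Thus $\alpha_-+\alpha_+$ is constant.

Therefore $w=w\circ S$ on an open subset of $D\cap S(D)$, where $S$ is the reflection in a hyperplane $\{x_1=\text{const}\}$. By analyticity, this identity extends to a component $D'$ of $D\cap S(D)$. At every point of $\partial D'$, one of $w$ and $w\circ S$ vanishes, and hence both do. It follows that $D'=D=S(D)$.

The hyperplane must contain the centroid $x^\circ$ of $D$. As the direction was arbitrary, $D$ and $w|_D$ are rotationally symmetric about $x^\circ$. If $D$ were an annulus, $w$ would change sign across the inner sphere. This would produce a second nodal domain in $B_{r_0}(x)$, contradicting (i). A punctured ball is excluded by the strong maximum principle. So $D=B_j(x^\circ)$, and $w=w(x^\circ)Z(|\cdot-x^\circ|)$ in $D$.

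*(iii) Continuation.* Continue this radial function as a solution $W$ of (6), up to the first radius $R\le\infty$ at which it reaches $1$. The function $g_0$ is locally Lipschitz. A solution of $|\Delta f|\le C|f|$ in a domain that vanishes on an open subset vanishes identically [1]. Applying this on increasing balls gives $w=W(|\cdot-x^\circ|)$ on $B_R(x^\circ)$.

Suppose that $W'$ has a first zero $r_*\in(j,R)$. The energy then shows that $W\le W(r_*)<1$ afterwards, so $R=\infty$. A sphere of radius larger than $r_0$ cannot be covered by disjoint open balls of radius $r_0$. Hence $\tau\le W\le W(r_*)$ for large $r$, and (6) forces $W'\to-\infty$, a contradiction. So $W$ is increasing. If $R<\infty$, then $W'(R)=0$, because $w\in C^1$ and $w\le1$. Thus $W$, extended by $1$, is a profile.

*(iv) The remaining set.* The balls $B_R(x^\circ)$ are distinct components of $\{w<1\}$. By Lemma 1, their centers are more than $2r_1$ apart, and $w\ge2\tau$ on $B_R(x^\circ)\setminus B_{r_0}(x^\circ)$. On any other component of $\{w<1\}$, the function $w$ is nonnegative and hence superharmonic. Since all components of $\{w<\tau\}$ are bounded, the minimum principle gives $w\ge\tau$ there. Equality is impossible, as $g_0(\tau)-\tau<0$. □

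**Theorem 2.** *There is $c_*\in(0,1]$, depending only on $N$ and $p$, with the following property. If (A1)–(A3) hold and $\lambda<0$ is sufficiently close to zero, then every admissible scaled state that has a marking with at most $K_\lambda$ points has a strict marking.*

Proof: Let $X$ be a marking of $w$. For $x\in X$, let $x^*$ minimize $w$ over the points of $\bar B_{r_0}(x)\cap\bar\Omega_\delta$ that have the type of $x$. We claim that $X^*:=\{x^*\mid x\in X\}$ is a strict marking.

If this fails for each $c_*=1/n$, we obtain a sequence as above, together with points $\xi_n$ at which one of the requirements on $X_n^*$ is violated. We take these as base points and apply Lemma 5.

For $x\in X_\infty$, the center $x^\circ$ is the only minimum point of $w_\infty$ in $\bar B_{r_0}(x)$. By symmetry, it lies on every mirror through $x$. Hence $\pi_n^{-1}(X_n^*)$ converges locally to the set of centers.

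The centers are more than $2r_1$ apart. If $x$ is not on a certain mirror, then $x^\circ$ and its mirror image are different centers, so $x^\circ$ has distance more than $r_1$ from that mirror. By Lemmas 1 and 5, we also have $w_\infty\ge-M/2$, $w_\infty(x^\circ)\le-2a$, and $w_\infty>\tau$ outside the balls $B_{r_0}(x^\circ)$. Thus all requirements hold at $\xi_n$ for large $n$, a contradiction. □

## 5 Components and local solutions

It remains to show that the counts are attained.

**Lemma 6.** *Let $k$ be a count with between $1$ and $K_\lambda$ points, all in strata of positive dimension. Assume that all points are interior or that $p>3$. If $\lambda<0$ is sufficiently close to zero, independently of $k$, then some admissible scaled state has a marking of count $k$.*

Proof: Fix $v_0\in(\operatorname{ess\,sup}y_a,\operatorname{ess\,inf}y_b)$. Put $e_0:=(v_0-v_-)/Y$ and $f(t):=g(t)-t+e_0$. By (5) and convexity, the largest zero $w^*<1$ of $f$ tends to $1$, and

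$$f(t)\le-c_0(w^*-t)\quad\text{on }[\tau,w^*]. \tag{15}$$

*(i) One spike.* We use shooting, as in [2]. For $\alpha\in[a,M]$, let $W_\alpha$ be the radial solution of $\Delta W=f(W)$ with $W(0)=-\alpha$. Let $\mathcal A$ be the set of $\alpha$ for which $W_\alpha$ reaches $w^*$ at some radius $r$, with $W_\alpha'>0$ on $(0,r]$. This set is relatively open.

By (5), $W_M\to-MZ$ in $C^1[0,j]$, so (7) gives $M\in\mathcal A$. On the other hand, $a\notin\mathcal A$: the initial energy is $a^2/2+o(1)$, whereas reaching $w^*$ requires at least $2a^2-o(1)$.

Let $W$ be the solution for $\alpha=\inf\mathcal A$, which is not in $\mathcal A$. By uniqueness for the initial value problem, $W$ cannot reach $w^*$ with slope zero. At a first positive zero of $W'$ with $W<w^*$, we would have $W''<0$, and this would exclude all nearby $\alpha$ from $\mathcal A$. Hence $W'>0$ and $W<w^*$ on $(0,\infty)$.

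Every $C^1_{loc}$-limit of these functions as $\delta\to0$ is a profile. So Lemma 1 gives

$$-\tfrac23M\le W(0)\le-\tfrac32a,\qquad W(r_0)\ge\tfrac32\tau.$$

By (15), the bounded function $U:=w^*-W$ satisfies $\Delta U\ge c_0U$ for $r\ge r_0$. Comparison yields $U\le C\exp(-cr)$. Since $\Delta U$ is bounded, interpolation gives a bound of the same form for $|U'|$.

*(ii) The boundary layer.* For the equation $\Delta w=f(w)$ with the boundary condition in (4), $w^*-\delta(C+\omega)$ is a subsolution and $w^*$ is a supersolution. Let $w^*-U_0$ be a solution between them. As in (i), $U_0$ and $\nabla U_0$ decay exponentially with the distance from $\Gamma_\delta$.

*(iii) Gluing.* Choose a set $X$ of count $k$ whose points have distance at least $5\rho$ from each other and from the walls not containing them. This is possible because $K_\lambda\rho=o(1/\delta)$. Let $\chi$ be a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$, and set

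$$\hat w:=w^*-\chi_0U_0-\sum_{x\in X}\chi(|\cdot-x|/\rho)\,U(|\cdot-x|).$$

If all points are interior, $\chi_0$ is a cutoff with bounded derivatives that equals $1$ within distance $\rho$ of $\Gamma_\delta$ and $0$ beyond distance $2\rho$. In this case we put $\varepsilon:=C\exp(-c\rho)$. Otherwise we put $\chi_0:=0$ and $\varepsilon:=C_\Omega\delta$. In both cases $Y\varepsilon=o(1)$, where the second case uses $p>3$.

Two points $x,\xi$ of one wall satisfy $|(\xi-x)\cdot\nu(\xi)|\le C_\Omega\delta|\xi-x|^2$. Therefore $|\partial_\nu\hat w+\beta\delta\hat w|\le\varepsilon$ in both cases.

Locally, $\hat w=\tilde\chi V+(1-\tilde\chi)w^*$, where $\tilde\chi$ is one of the cutoffs and $\Delta V=f(V)$. Up to exponentially small terms, $\Delta\hat w+\hat w-e_0$ equals $\tilde\chi g(V)+(1-\tilde\chi)g(w^*)$. Where $0<\tilde\chi<1$, both $V$ and $w^*$ are within $\varepsilon$ of $\hat w$. Monotonicity of $g$ thus gives

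$$g(\hat w-\varepsilon)-\varepsilon\le\Delta\hat w+\hat w-e_0\le g(\hat w+\varepsilon)+\varepsilon.$$

Now let $w$ solve the monotone problem

$$-\Delta w+g(w)+w=2\hat w-e_0\ \text{ in }\Omega_\delta,\qquad\partial_\nu w+\beta\delta w=0\ \text{ on }\Gamma_\delta.$$

The functions $\hat w\pm\varepsilon(C+\omega)$ are a supersolution and a subsolution, so $|w-\hat w|\le C\varepsilon$. Hence $w$ solves (4) with $e=e_0+2(w-\hat w)$, which means $v=v_0+o(1)$ uniformly. So $w$ is admissible, and by (i), $X$ is a marking of $w$. □

We can now state the main result.

**Theorem 3.** *Assume (A1)–(A3), and define $K_\lambda$ by (3) with the constant of Theorem 2. For all $\lambda<0$ sufficiently close to zero, $U_{ad}$ contains $n(\lambda)$ pairwise disjoint, nonempty subsets that are relatively open and closed, where*

$$n(\lambda)=K_\lambda\quad\text{in general},\qquad n(\lambda)=\binom{K_\lambda+n_\Omega}{n_\Omega}-1\quad\text{if }p>3.$$

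*Each of them contains a local solution of (P). Uniformly on these sets, $y/Y\to1$ in $L^2(\Omega)$ and $J\to\infty$ as $\lambda\uparrow0$, whereas the optimal value of (P) stays bounded. In particular, $U_{ad}$ has at least $n(\lambda)$ connected components, and (P) has at least $n(\lambda)$ non-global local solutions.*

Proof: There are at least $n(\lambda)$ counts $k$ covered by Lemma 6. For each, let $U_k$ be the set of admissible controls whose scaled state has a marking of count $k$. By Lemmas 2 and 6, these sets are nonempty, pairwise disjoint and weakly sequentially closed. By Theorem 2 and Lemma 2, $U_k$ contains every admissible control whose state is sufficiently close in $C(\bar\Omega)$ to the state of a given element of $U_k$. So $U_k$ is relatively open.

The reduced objective is coercive and weakly sequentially lower semicontinuous. It therefore attains its minimum on $U_k$, and the minimizer is a local solution of (P).

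By Lemma 4, $|w-1|\le\sigma$ outside a set of measure $CK_\lambda L^N=o(|\Omega_\delta|)$, and $|w|\le M$ everywhere. This gives $y/Y\to1$ in $L^2(\Omega)$, and hence $J\to\infty$.

Finally, fix a small $\delta_0>0$, and let $\omega$ be the function of Section 2 for $\Omega_{\delta_0}$. The function $y(x)=v_0\exp(-\beta\delta_0\,\omega(x/\delta_0))$ satisfies the boundary condition in (1), has a bounded control, and keeps a positive distance from both bounds. It is admissible for all small $|\lambda|$, so the optimal value stays bounded. □

*Remark 1.* The proof shows that these local solutions are optimal among all admissible controls whose states lie in an $L^\infty$-neighborhood. No feasible path leads from them to a global solution. Their states exceed $y_b$ by an amount of order $Y$ on most of $\Omega$, in contrast with the uniform bound of Theorem 1.

## 6 Examples

The second numerical example of [16] corresponds to $\beta=0$, $d(y)=y+e^{5y}$, $y_a=-1$ and $y_b=1$. It is computed there with a positive $\lambda$, so its admissible set is connected by Theorem 1. Let us reverse the sign. Assumption (A2) holds with $p=4$, and

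$$Y\sim\tfrac15\log\frac1{|\lambda|},\qquad K_\lambda\sim\frac{c_*}{10}\log\frac1{|\lambda|}.$$

A square has five strata of positive dimension, namely its interior and its four sides. For small $\lambda<0$, Theorem 3 thus gives at least $c\log^5(1/|\lambda|)$ components and as many non-global local solutions. The exponent is $2$ on a disc and $19$ on a cube.

For $\beta=1$ and $d(y)=y_+^p$ with $p\ge6$, we have $Y\sim|\lambda|^{-1/(p-1)}$. Both numbers are then bounded below by a positive multiple of $|\lambda|^{-n_\Omega/(p-1)}$.

These are lower bounds, and we do not know whether their order is optimal. The exponent $1/5$ in (3) comes from the treatment of the boundary and has not been optimized. The constant $c_*$ and the threshold for $|\lambda|$ are not explicit. The first example of [16], with a cubic nonlinearity, is not convex and is not covered. Its transition layers are interfaces rather than spikes, and we leave open whether its number of components is unbounded.
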